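\documentclass{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathbb W}
\newcommand{\Cyl}{C^\infty_{b,Cyl}}
\newcommand{\supp}{\operatorname{supp}}

\title{Completions of Bastiani--Sobolev Spaces:\\ Cheeger Energies and Symbol Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Cheeger energies describe the completions of weighted Bastiani--Sobolev spaces at first order and fail to do so at every higher order. This answers a question of Savar\'e and Sodini. At higher order, the tangent space of a measure on $\R^n$ is replaced by a homogeneous polynomial ideal, which we call the symbol ideal and whose linear part is the tangent space. Our main theorem classifies this invariant: for $n\geq3$, every proper homogeneous ideal is the symbol ideal of a finite measure, outside a set of arbitrarily small measure.

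The same method shows that higher-order Sobolev calculus can exist without first-order calculus. Let $k\geq2$. Arbitrarily close to any nondegenerate Gaussian measure on a separable Banach space of dimension at least three, there is a measure whose completions of order less than $k$ impose no relation between a function and its derivatives, while its completion of order $k$ is a space of functions. This measure is carried by a set without rectifiable curves, and its Cheeger energy is zero. Both constructions work for all exponents $1\leq p<\infty$ at once.
\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

\subsection{Main Results}

Let $X,Y$ be Banach spaces, $\nu$ a finite measure of inputs and $\eta$ a probability measure of directions on $X$. As a setting for Derivative-Informed Operator Learning, de Feo \cite{deFeo} introduced the Bastiani--Sobolev seminorm
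\begin{equation}\label{eq:norm}
\|F\|^p=\sum_{i=0}^k\int_X\|D^iF(x)\|^p_{L^r(\eta^{\otimes i};Y)}\,d\nu(x).
\end{equation}
He proved that Encoder-Decoder Architectures (EDAs) are dense in the closure of the cylindrical maps.

An element of the completion is a tuple $(F_0,\dots,F_k)$ of limits of values and derivatives. These tuples are exactly the labels that can be fitted with arbitrarily small loss. For Gaussian $\nu=\eta$, the entry $F_0$ determines all the others. For a general measure it does not, and one wants to know which relations survive. Savar\'e and Sodini asked (see \cite[Appendix D.1]{deFeo}):
\begin{center}
\emph{do Cheeger-type energies characterize these completions, at least when $k=1$?}
\end{center}

\paragraph{Curves describe the completion when $k=1$.}
The measure $\eta$ defines an extended distance $\mathsf d_\eta$ on $X$. A pair belongs to the scalar completion if and only if it obeys the fundamental theorem of calculus along almost every $\mathsf d_\eta$-Lipschitz curve. For $p>1$, the completion modulo the pairs $(0,\omega)$ is the Cheeger--Sobolev space of $(X,\mathsf d_\eta,\nu)$, and $(0,\omega)$ is in the completion exactly when $\omega$ annihilates a tangent bundle $T_\nu$ (Theorem \ref{th:first}). Outputs in a space with the approximation property reduce to scalar outputs.

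\paragraph{At higher order the local invariant is an ideal.}
Let $X=\R^n$. Consider the homogeneous polynomials $\sigma$ of degree $k$ for which, in the completion of order $k$, the entries of lower order determine the quantity $\sigma(\partial)u$ at $x$. As $k$ varies, they span a homogeneous ideal $I_\nu(x)\subset\R[\xi_1,\dots,\xi_n]$, the \emph{symbol ideal} (Definition \ref{def:ideal}). Its linear part is $T_\nu(x)$. Repeated differentiation along curves accounts for the ideal generated by $T_\nu(x)$, and in the classical examples there is nothing else. Our main result (Theorem \ref{th:ideal}) says that, for $n\geq3$,
\begin{center}
\emph{every proper homogeneous ideal is a symbol ideal, outside a set of arbitrarily small measure.}
\end{center}
For example, the Laplacian can be the only second derivative that is determined, at points where the tangent space is zero.

\paragraph{Higher-order calculus exists without first-order calculus.}
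For each $k\geq2$, Theorem \ref{th:closable} gives a measure, in finite or infinite dimension, with two properties. At orders below $k$, all tuples of labels lie in the completion, so the Cheeger energy vanishes identically. At order $k$, the value determines all derivatives, as it does for a Gaussian measure. Thus the question of Savar\'e and Sodini has a positive answer for $k=1$ and a negative answer for every $k\geq2$.

\paragraph{Method.}
Both constructions iterate Proposition \ref{prop:sep}. Given homogeneous polynomials with $\sigma(\partial)A=0$, it modifies the identity $\int\sigma(\partial)\phi\,dx=0$ by a small amount in $L^1$. On the support of the new identity, a function with small lower derivatives has almost the same top derivative as $A$. This support consists of cubes joined by thickened graphs. We do not design the graphs by hand. We prove a rigidity lemma for an infinite system of constraints, extract a finite subsystem by the Hahn--Banach theorem, and embed it in space.

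\subsection{Relation to the State of the Art}

\paragraph{Universal approximation with derivatives.}
The theorems of Hornik \cite{Hornik}, de Feo \cite{deFeo}, and Schmocker and Teichmann \cite{ST} concern classically differentiable targets. In \cite{deFeo} the completion is identified only in the Gaussian case.

\paragraph{First-order Sobolev spaces for general measures.}
Tangent spaces to measures in the present sense go back to Bouchitt\'e, Buttazzo and Seppecher \cite{BBS}. Cheeger energies for extended distances, and the density of subalgebras, were developed by Savar\'e \cite{Savare}; see also \cite{FSS,FS}, and \cite{PR} for reflexive Banach spaces. Once $\mathsf d_\eta$ is identified, the energy identity in Theorem \ref{th:first}(iii) can also be derived from \cite{Savare}. Our short proof adapts the duality and superposition argument of Lu\v ci\'c and Pasqualetto \cite{LP}, using the link between currents and continuity equations studied in \cite{StT}. We claim no new method at first order.

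\paragraph{Higher-order Sobolev spaces for general measures.}
Bouchitt\'e and Fragal\`a \cite{BF} introduced Hessians with respect to a measure, including a second-order analogue of the tangent space, in order to study thin structures. Gigli's second-order calculus \cite{Gigli} is built on the Cheeger energy under curvature bounds. To our knowledge, the possible higher-order tangent spaces have not been classified before, and no measure was known with zero Cheeger energy and closable second-order derivatives.

\paragraph{Realizability in elasticity.}
The closest precedents in spirit are the theorems of Milton and Cherkaev \cite{MC} and of Camar-Eddine and Seppecher \cite{CS}. They realize very general elastic responses as limits of composites, and they suggested the use of hinged structures here. Our statements concern a single measure, and Theorem \ref{th:ideal} prescribes all orders simultaneously. We also use Hyers' stability argument \cite{Hyers}. The use of long arcs to change a function while keeping its derivatives small goes back to Whitney \cite{Whitney}.

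\paragraph{Outline.}
Section \ref{sec:def} defines the completions and the symbol ideal. Section \ref{sec:thm} states the theorems, and Section \ref{sec:training} interprets them for training. Appendix \ref{app:not} fixes notation, Appendix \ref{app:sep} contains the main construction, and Appendix \ref{app:proofs} completes the proofs.

\section{Completions and Classical Examples}\label{sec:def}

\subsection{The Completion and Its Normal Bundles}

Throughout, $X$ is a separable real Banach space, $\nu$ is a finite Borel measure on $X$, $1\leq p<\infty$, $1<r<\infty$, and $\eta$ is a Borel probability measure on $X$ with finite $r$-th moment. We write $\Cyl(X,Y)$ for the maps $\mathcal D\circ f\circ\mathcal E$, where $\mathcal E\in\mathcal L(X,\R^N)$, $\mathcal D\in\mathcal L(\R^{N'},Y)$, and $f$ is smooth and bounded with all its derivatives. Set $J^kF=(F,DF,\dots,D^kF)$.

\begin{definition}[Completion]
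The space $\W^{k,p}_\nu(X,Y)$ is the closure of $J^k\Cyl(X,Y)$ in
\begin{equation}\label{eq:product}
\prod_{i=0}^kL^p\big(\nu;L^r(\eta^{\otimes i};Y)\big).
\end{equation}
For $Y=\R$ we write $\W^{k,p}_\nu$. We call $\nu$ \emph{closable at order $k$} if $0$ is the only element of $\W^{k,p}_\nu$ whose entry of order zero vanishes.
\end{definition}

This is the completion of de Feo's space $C^{k;p,r}_{B,\nu,\eta^{\otimes k},A}(X,Y)$. Indeed, his space is generated by the $C^k$ cylindrical maps whose finite-dimensional representatives have finite weighted Sobolev norm, and these representatives can be cut off and mollified.

\begin{proposition}[Reduction to scalar outputs]\label{prop:scalar}
Let $Y$ have the approximation property. An element $\mathbf F$ of \eqref{eq:product} lies in $\W^{k,p}_\nu(X,Y)$ if and only if $y^*\mathbf F\in\W^{k,p}_\nu$ for all $y^*\in Y^*$.
\end{proposition}

\begin{proof}
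Necessity is clear. Conversely, the condition gives $S\mathbf F\in\W^{k,p}_\nu(X,Y)$ for every finite-rank operator $S$ on $Y$. Write $\mathbf F=\sum_s\mathbf F_s$, where each $\mathbf F_s$ takes finitely many values in $Y$ and $\sum_s2^s\|\mathbf F_s\|<\infty$. The vectors $2^{-s}y/|y|$, with $y$ a nonzero value of $\mathbf F_s$, form a relatively compact set. If $S$ is within $\epsilon$ of the identity on this set, then $\|\mathbf F-S\mathbf F\|\leq\epsilon\sum_s2^s\|\mathbf F_s\|$.
\end{proof}

From now on $Y=\R$. For $k\geq1$ let
\[
\mathcal N_k=\{B:(0,\dots,0,B)\in\W^{k,p}_\nu\}.
\]

\begin{lemma}[Normal bundles]\label{lem:fibres}
There is a measurable field of closed subspaces $N_k(x)\subset L^r(\eta^{\otimes k})$, unique up to $\nu$-null sets, such that $\mathcal N_k$ is the space of all its $L^p(\nu)$ sections.
\end{lemma}

\begin{proof}
By the Leibniz rule, $\mathcal N_k$ is stable under multiplication by $\Cyl(X,\R)$. Every bounded Borel function is a bounded a.e.\ limit of such functions, so $\mathcal N_k$ is stable under multiplication by $L^\infty(\nu)$. Let $\{B_s\}$ be a countable dense $\mathbb Q$-subspace of $\mathcal N_k$, and let $N_k(x)$ be the closure of $\{B_s(x)\}$. Every element of $\mathcal N_k$ is a section. Conversely, given a section and $\epsilon>0$, there is a countable Borel partition on each piece of which the section is within $\epsilon$ of some $B_s$. So it lies in $\mathcal N_k$. Uniqueness follows by comparing countable dense families of sections.
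\end{proof}

\subsection{The Symbol Ideal}

Let $X=\R^n$, and suppose that $\eta$ is not carried by a proper linear subspace. Then $\W^{k,p}_\nu$ is the closure of $\{J^ku:u\in C_b^\infty(\R^n)\}$ in $L^p(\nu)$, whatever $\eta$ and $r$ are. We identify a homogeneous polynomial $A$ of degree $k$ with the constant symmetric form $D^kA$. Thus $N_k(x)$ is a space of homogeneous polynomials.

\begin{definition}[Symbol ideal]\label{def:ideal}
Let $I_k(x)$ be the space of homogeneous $\sigma\in\R[\xi_1,\dots,\xi_n]$ of degree $k$ with $\sigma(\partial)A=0$ for all $A\in N_k(x)$. The \emph{symbol ideal} of $\nu$, for the exponent $p$, is
\[
I_\nu(x)=\bigoplus_{k\geq1}I_k(x).
\]
\end{definition}

\begin{lemma}\label{lem:ideal}
For $\nu$-a.e.\ $x$, the space $I_\nu(x)$ is a proper homogeneous ideal.
\end{lemma}

\begin{proof}
If $J^{k+1}u_s\to(0,\dots,0,B)$, then $J^k\partial_mu_s\to(0,\dots,0,B(e_m,\cdot))$. Hence $\partial_mN_{k+1}(x)\subset N_k(x)$ a.e., which means that $\xi_mI_k(x)\subset I_{k+1}(x)$.
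\end{proof}

\begin{example}
Let $\nu$ be the standard Gaussian measure on $\R^d\times\{0\}\subset\R^n$. Integration by parts gives $\xi_1,\dots,\xi_d\in I_\nu(x)$. A homogeneous polynomial $A$ of degree $k$ in the other variables has $J^kA=(0,\dots,0,A)$ on $\supp\nu$. Hence $I_\nu(x)=(\xi_1,\dots,\xi_d)$, the ideal generated by the tangent space.
\end{example}

\section{Structure Theorems}\label{sec:thm}

The proofs are given in Appendix \ref{app:proofs}.

\subsection{First Order: the Cheeger Energy}

Let $E$ be the closure of $X^*$ in $L^r(\eta)$, a separable reflexive space. Define
\[
|z|_\eta=\sup\{a(z):a\in X^*,\ \|a\|_E\leq1\},\qquad Z=\{z\in X:|z|_\eta<\infty\},\qquad\mathsf d_\eta(x,y)=|x-y|_\eta .
\]
Then $Z=E^*$ isometrically. Indeed, a functional on $E$ is represented by some $g\in L^{r'}(\eta)$, and hence by $z=\int hg(h)\,d\eta(h)\in X$. Also $|z|_X\leq C|z|_\eta$. Let $T_\nu(x)\subset Z$ be the annihilator of $N_1(x)\subset E$.

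Let $q$ be conjugate to $p$. A \emph{$q$-plan} is a finite Borel measure $\pi$ on $C([0,1];X)$ which is carried by curves that are $1$-Lipschitz for $\mathsf d_\eta$, and whose time marginals are all bounded by $m\nu$ for a single $m\in L^q(\nu)$. Such curves have a derivative $\dot c_t\in Z$ for a.e.\ $t$. A property holds for \emph{almost every curve} if it holds $\pi$-a.e.\ for every $q$-plan $\pi$. A nonnegative $G\in L^p(\nu)$ is a \emph{weak upper gradient} of $f$ if
\[
|f(c_1)-f(c_0)|\leq\int_0^1G(c_t)|\dot c_t|_\eta\,dt\qquad\text{for almost every curve}.
\]
Following \cite{Savare}, let $\operatorname{lip}f(x)$ be the infimum of the $\mathsf d_\eta$-Lipschitz constants of $f$ on norm neighbourhoods of $x$. The \emph{Cheeger energy} is
\[
\mathsf{CE}_p(f)=\inf\liminf_{s\to\infty}\int(\operatorname{lip}f_s)^p\,d\nu,
\]
where the infimum is over bounded, norm-continuous, $\mathsf d_\eta$-Lipschitz functions $f_s\to f$ in $L^p(\nu)$. Its domain $H^{1,p}(X,\mathsf d_\eta,\nu)$ carries the norm $(\|f\|_p^p+\mathsf{CE}_p(f))^{1/p}$.

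\begin{theorem}[First-order completions]\label{th:first}
Let $f\in L^p(\nu)$.
\begin{enumerate}[(i)]
\item For $\omega\in L^p(\nu;E)$, we have $(f,\omega)\in\W^{1,p}_\nu$ if and only if
\begin{equation}\label{eq:ftc}
f(c_1)-f(c_0)=\int_0^1\langle\omega(c_t),\dot c_t\rangle\,dt\qquad\text{for almost every curve}.
\end{equation}
\item A nonnegative $G\in L^p(\nu)$ is a weak upper gradient of $f$ if and only if there is $\omega$ with $(f,\omega)\in\W^{1,p}_\nu$ and $\|\omega\|_E\leq G$ a.e. For any $(f,\omega)\in\W^{1,p}_\nu$, the least weak upper gradient of $f$ is $|Df|_*(x)=\|\omega(x)|_{T_\nu(x)}\|$.
\item If $p>1$, then $\mathsf{CE}_p(f)=\min\{\int\|\omega\|_E^p\,d\nu:(f,\omega)\in\W^{1,p}_\nu\}$, with $\min\emptyset=\infty$. Consequently,
\[
\W^{1,p}_\nu\big/(\{0\}\times\mathcal N_1)=H^{1,p}(X,\mathsf d_\eta,\nu)\qquad\text{isometrically}.
\]
\end{enumerate}
\end{theorem}

\subsection{Higher Order: Every Ideal Occurs}

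Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. The next theorem is the converse of Lemma \ref{lem:ideal}.

\begin{theorem}[Classification of symbol ideals]\label{th:ideal}
Let $n\geq3$, let $I\subsetneq\R[\xi_1,\dots,\xi_n]$ be a homogeneous ideal, and let $\epsilon>0$. There are a finite measure $\nu\ll\gamma_n$ and a Borel set $C_0$ with
\[
\|\nu-\gamma_n\|_{TV}<\epsilon,\qquad\gamma_n(C_0)>1-\epsilon,\qquad\nu|_{C_0}=\gamma_n|_{C_0},
\]
such that, for every $1\leq p<\infty$, we have $I_\nu(x)=I$ for $\nu$-a.e.\ $x\in C_0$.
\end{theorem}

\begin{remark}
For $I=(|\xi|^2)$, the space $N_k(x)$ consists of the harmonic homogeneous polynomials of degree $k$, for all $k$. The choice $I=(\xi_1^2,\xi_2,\dots,\xi_n)$ shows that symbol ideals need not be radical. For $k\geq2$, any linear space of symmetric $k$-tensors occurs as $N_k(x)$ together with $T_\nu(x)=0$: take the ideal generated by its annihilator.
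\end{remark}

\subsection{Closability without Cheeger Energy}

The symbol ideal records only the top entry of the completion. For the ideals $(\xi_1,\xi_2,\dots)^k$ we can control all entries, remove the exceptional set, and allow infinite dimension. Let $\gamma$ be a centered Gaussian measure on $X$ with full support, and take $\eta=\gamma$ and $r=2$. The norms in \eqref{eq:norm} are then Hilbert--Schmidt norms on the Cameron--Martin space $H$. Let $\mathcal S^l$ be the space of symmetric Hilbert--Schmidt $l$-linear forms on $H$, with $\mathcal S^0=\R$.

\begin{theorem}[Closability can begin at any order]\label{th:closable}
Let $3\leq\dim X\leq\infty$, $k\geq2$ and $\epsilon>0$. There is a finite measure $\nu\ll\gamma$ with $\|\nu-\gamma\|_{TV}<\epsilon$ such that, for every $1\leq p<\infty$:
\begin{enumerate}[(i)]
\item $\W^{i,p}_\nu=\prod_{l=0}^iL^p(\nu;\mathcal S^l)$ for all $i<k$;
\item $\nu$ is closable at order $k$ and at every higher order;
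\item $\nu$ is carried by a Borel set that contains no nonconstant rectifiable curve of $X$, and $\mathsf{CE}_p\equiv0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Apply the theorem with $k$ and with $k+1$. Both measures have zero Cheeger energy, and for both the completions of order less than $k$ are full products. At order $k$, one completion is a space of functions and the other is a full product. So none of this lower-order information decides even whether $\nu$ is closable at order $k$.
\end{remark}

\begin{remark}
We use dimension at least three to make segments disjoint, and we do not treat the plane. We also do not determine for which ideals the exceptional set in Theorem \ref{th:ideal} can be removed.
\end{remark}

\section{Consequences for Bastiani--Sobolev Training}\label{sec:training}

Consider EDAs with a smooth nonconstant activation that is bounded with all its derivatives. They belong to $\Cyl$, and their jets are dense in $\W^{k,p}_\nu$ by \cite[Section 4.3]{deFeo}. The loss $\|J^kF^\theta-\mathbf F\|$ therefore has infimum zero exactly when $\mathbf F\in\W^{k,p}_\nu$.

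By Theorem \ref{th:first}, the components of a gradient label along $T_\nu$ are tied to the values. The remaining components can be changed freely without affecting whether the labels can be fitted. Theorem \ref{th:ideal} shows that the analogous rule for Hessians, which would tie only the components with a tangential index, is false.

For the measure of Theorem \ref{th:closable} with $k=2$, first-order training can fit any values together with any unrelated gradients. Once the Hessian term is added to the loss, two fittable tuples with the same values must coincide.

\appendix

\section{Basic notations}\label{app:not}

We write $\mathcal P_l$ for the polynomials of degree at most $l$ on $\R^n$. The powers $\ell^l$, with $\ell$ in any nonempty open set of affine functions, span $\mathcal P_l$. Indeed, a linear functional that vanishes on them vanishes on all such powers by analyticity, and then on $\mathcal P_l$ by polarization.

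For a differential operator $\Lambda=\sum_\alpha\Lambda_\alpha\partial^\alpha$, put $|\Lambda|(x)=\sum_\alpha|\Lambda_\alpha(x)|$ and $\supp\Lambda=\supp|\Lambda|$. For a function $b$, the operator $\Lambda\circ b$ is $\phi\mapsto\Lambda(b\phi)$. For a tuple $\mathbf u$ with components $u_\alpha$, put $\Lambda\mathbf u=\sum_\alpha\Lambda_\alpha u_\alpha$.

Let $\mathsf T_a\phi\in\mathcal P_{j-1}$ be the Taylor polynomial at $a$ of a smooth function $\phi$. Along a segment $y_s=a+s(b-a)$,
\[
\frac d{ds}\mathsf T_{y_s}\phi(x)=\frac1{(j-1)!}D^j\phi(y_s)(b-a,x-y_s,\dots,x-y_s).
\]
Hence, for $|\beta|\leq j-1$ and every $x\in\R^n$,
\begin{equation}\label{eq:taylor}
|\partial^\beta(\mathsf T_b\phi-\mathsf T_a\phi)(x)|\leq|b-a|\,\max_{y\in[a,b]}|x-y|^{j-1-|\beta|}\,\sup_{[a,b]}\|D^j\phi\|.
\end{equation}

\section{Separating derivatives from integration by parts}\label{app:sep}

\subsection{Two lemmas}

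In the first lemma nothing is assumed about the regularity of $P\mapsto\phi_P$. The lemma fails for $j=1$, where hypothesis (b) is empty. This is the source of the difference between first and higher order.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $n\geq2$, $i\geq1$, $j\geq2$, and let $G\subset\R^n$ be open and connected. Suppose that functions $\phi_P\in C^{j-1}(G)$, indexed by $P\in\mathcal P_{i-1}$, satisfy:
\begin{enumerate}[(a)]
\item the partial derivatives of order $j-1$ of each $\phi_P$ are $1$-Lipschitz on every ball in $G$;
\item if $P'-P=c\,\ell^{i-1}$, with $c\in\R$ and $\ell$ affine and nonconstant, then all derivatives of $\phi_{P'}-\phi_P$ of order at most $j-2$ vanish on $G\cap\{\ell=0\}$.
\end{enumerate}
Then $\phi_P=\phi_0+LP$ for a linear map $L:\mathcal P_{i-1}\to\mathcal P_{j-1}$. Moreover, $L\ell^{i-1}\in\R\,\ell^{j-1}$ for every nonconstant affine $\ell$ with a zero in $G$.
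\end{lemma}

\begin{proof}
By connectedness, it suffices to treat a ball $B\subset G$, which we centre at $0$. Constants below do not depend on the polynomials $P,P'$ or the scalars $c,c'$.

\emph{Step 1: approximate additivity.}
Choose bases $(\ell_s^{i-1})_s$ and $(\tilde\ell_t^{\,i-1})_t$ of $\mathcal P_{i-1}$, with every $\ell_s$ close to $x_1$ and every $\tilde\ell_t$ close to $x_2$. Then the hyperplanes $\{\ell_s=0\}$ and $\{\tilde\ell_t=0\}$ meet transversally at a point of $B$. For $Q=c\,\ell_s^{i-1}$ and $Q'=c'\tilde\ell_t^{\,i-1}$, consider
\[
\psi=\phi_{P+Q+Q'}-\phi_{P+Q}-\phi_{P+Q'}+\phi_P .
\]
By (b), the derivatives of $\psi$ of order at most $j-2$ vanish on both hyperplanes. At a common point, the gradients of these derivatives vanish too. So the whole $(j-1)$-jet of $\psi$ is zero there, and (a) gives $\|\psi\|_{C_b^{j-1}(B)}\leq C$. Expanding $P$ in the first basis and $P'$ in the second, and telescoping, we get
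\[
\|\phi_{P+P'}-\phi_P-\phi_{P'}+\phi_0\|_{C_b^{j-1}(B)}\leq C\qquad\text{for all }P,P'.
\]

\emph{Step 2: exact additivity.}
As in \cite{Hyers}, consecutive terms of the sequence $2^{-s}(\phi_{2^sP}-\phi_0)$ differ by at most $C2^{-s}$. It therefore has a limit $LP$ in $C_b^{j-1}(B)$. The map $L$ is additive, and $\psi_P=\phi_P-\phi_0-LP$ is bounded in $C_b^{j-1}(B)$ uniformly in $P$. By (a), the derivatives of $LP$ of order $j-1$ are constant, so $LP\in\mathcal P_{j-1}$. By (b),
\begin{equation}\label{eq:powers}
L(c\,\ell^{i-1})\in\R\,\ell^{j-1}\qquad\text{if $\ell$ is nonconstant and has a zero in }B.
\end{equation}
Since $j\geq2$, the functions $\psi_P$ are uniformly Lipschitz, and $\psi_{P+c\ell^{i-1}}=\psi_P$ on $B\cap\{\ell=0\}$. Fix $z\in B$ and a small $\delta>0$. Every $P$ is a sum of $\dim\mathcal P_{i-1}$ terms $c\,\ell^{i-1}$ in which $\ell$ has a zero within distance $\delta$ of $z$. Adding them one at a time and using $\psi_0=0$ gives $|\psi_P(z)|\leq C\delta$, with $C$ independent of $\delta$. Hence $\psi_P=0$.

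\emph{Step 3: linearity.}
If $i=1$, then \eqref{eq:powers} forces $L=0$. Let $i\geq2$, and let $\ell,\tilde\ell$ be the first two functions of an affine coordinate system with origin in $B$. Let $\mu_0(P)$ be the coefficient of $\ell^{j-1}$ in $LP$, and $(j-1)\mu_1(P)$ that of $\ell^{j-2}\tilde\ell$. By \eqref{eq:powers},
\[
\mu_1\big(c(\ell+t\tilde\ell)^{i-1}\big)=t\,\mu_0\big(c(\ell+t\tilde\ell)^{i-1}\big)\qquad(c,t\in\R).
\]
Replace $t$ by $at$ with $a\in\mathbb Q$. Since $\mu_0,\mu_1$ are $\mathbb Q$-linear, both sides are polynomials in $a$. Their linear terms give
\[
\mu_1\big((i-1)ct\,\ell^{i-2}\tilde\ell\big)=t\,\mu_0(c\,\ell^{i-1}).
\]
The left side depends only on $ct$. Comparing the pairs $(c,1)$ and $(1,c)$ gives $\mu_0(c\,\ell^{i-1})=c\,\mu_0(\ell^{i-1})$. By \eqref{eq:powers}, $L(c\,\ell^{i-1})=cL\ell^{i-1}$. These powers span $\mathcal P_{i-1}$, so $L$ is linear.
\end{proof}

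\begin{lemma}[Finite subsystems]\label{lem:finite}
Consider any family of real unknowns $\Phi$ and any system of constraints $|\lambda_a(\Phi)|\leq c_a$. Here $c_a\geq0$, and each linear form $\lambda_a$ involves finitely many unknowns. Suppose that a linear form $\Theta$ in finitely many unknowns vanishes on every solution. Then, for each $\theta>0$, there is a finite representation
\[
\Theta=\sum_at_a\lambda_a\qquad\text{with}\qquad\sum_a|t_a|c_a<\theta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the space of linear forms in finitely many unknowns. Assignments $\Phi$ are exactly the linear functionals on $\mathcal V$. The form $\Theta$ lies in the span $\mathcal V_0$ of the $\lambda_a$, since otherwise some $\Phi$ would annihilate $\mathcal V_0$ but not $\Theta$. The infimum of $\sum|t_a|c_a$ over finite representations is a seminorm on $\mathcal V_0$. If it were positive at $\Theta$, the Hahn--Banach theorem would give a functional dominated by it and nonzero at $\Theta$. Any linear extension to $\mathcal V$ would be a solution, which is a contradiction.
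\end{proof}

\subsection{The separation statement}

\begin{proposition}[Separation]\label{prop:sep}
Let $n\geq3$, and let $A$ be a homogeneous polynomial of degree $i\geq1$ on $\R^n$. Consider finitely many pairs $(\sigma,j)$, where $\sigma$ is a homogeneous polynomial of degree $d$ with $1\leq d\leq j$. Assume that each pair is of one of the following types:
\begin{enumerate}[(a)]
\item $d=j=1$, $\sigma=\xi_m$ for some $m$, and $\partial_mA=0$;
\item $d=j\geq2$ and $\sigma(\partial)A=0$;
\item $j>i$.
\end{enumerate}
Let $\delta>0$. There are $u\in C_b^\infty(\R^n)$, an open set $W$ with $\gamma_n(W)>1-\delta$, and, for each pair, a differential operator $R$ of order at most $j$ with smooth coefficients, such that:
\begin{enumerate}[(1)]
\item $\int R\phi\,dx=0$ for all $\phi\in C_c^\infty(\R^n)$;
\item $R=\sigma(\partial)$ on $W$, and $\int|R-\sigma(\partial)|\,d\gamma_n<\delta$;
\item $|J^iu-(0,\dots,0,A)|<\delta$ on $W$ and on $\supp R$.
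\end{enumerate}
\end{proposition}

\begin{proof}
We make a $\Z^n$-periodic construction and then rescale it. Fix a small $\theta\in(0,1/16)$ and set
\[
K=[\theta,1-\theta]^n,\qquad G=\R^n\setminus(K+\Z^n),\qquad\mathcal Q=A+\mathcal P_{i-1}.
\]
The set $G$ is open and connected, and $\mathcal Q$ is invariant under the translations $\tau_\kappa Q=Q(\cdot-\kappa)$. We call the elements of $G\times\mathcal Q$ \emph{vertices}. The group $\Z^n$ acts freely on them by $(x,Q)\mapsto(x+\kappa,\tau_\kappa Q)$.

\emph{Step 1: an infinite system of constraints.}
Fix a pair $(\sigma,j)$, with $\sigma=\sum_{|\alpha|=d}\sigma_\alpha\xi^\alpha$. Consider the fields $\Phi:G\times\mathcal Q\to\mathcal P_{j-1}$ satisfying
\[
\Phi(x+\kappa,\tau_\kappa Q)=\tau_\kappa\Phi(x,Q)\qquad(\kappa\in\Z^n).
\]
The unknowns are the coefficients of $\Phi$ at one vertex of each orbit. We impose two kinds of constraints.
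\begin{itemize}
\item A \emph{wire} joins $(x,Q)$ to $(y,Q)$ when $[x,y]\subset G$ and $0<|x-y|<1/8$. Its constraints are
\[
\big|\partial^\beta\big(\Phi(x,Q)-\Phi(y,Q)\big)(y)\big|\leq|x-y|^{j-|\beta|}\qquad(|\beta|\leq j-1).
\]
\item A \emph{hinge} joins $(z,Q)$ to $(z,Q+c\,\ell^{i-1})$ when $c\neq0$ and $\ell$ is affine and nonconstant with $\ell(z)=0$. Its constraints are
\[
\partial^\beta\big(\Phi(z,Q)-\Phi(z,Q+c\,\ell^{i-1})\big)(z)=0\qquad(|\beta|\leq j-2).
\]
\end{itemize}
For $1\leq m\leq n$, divide the face $F_m=\{x:x_m=1,\ \theta\leq x_l\leq1-\theta\text{ for }l\neq m\}\subset G$ into cubes of a common side $h\leq\theta$. Let $E_m$ be the set of their centres. For each $\alpha$ with $|\alpha|=d$, fix a splitting $\alpha=\beta+e_m$ and define
\[
\Theta_\alpha(\Phi)=h^{n-1}\sum_{x\in E_m}\partial^\beta\big(\Phi(x,A)-\Phi(x,\tau_{e_m}A)\big)(x),\qquad\Theta=\sum_{|\alpha|=d}\sigma_\alpha\Theta_\alpha .
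\]

\emph{Step 2: $\Theta$ vanishes on every solution.}
For type (a), $\tau_{e_m}A=A$ and so $\Theta=0$. For the other types $j\geq2$. Let $\Phi$ be a solution, and put $f_\beta(x)=\partial^\beta\Phi(x,Q)(x)$ for a fixed $Q$. The wire constraints show that $f_\beta$ is $1$-Lipschitz on balls in $G$ when $|\beta|=j-1$. They also show that $f_\beta$ is differentiable with $\partial_mf_\beta=f_{\beta+e_m}$ when $|\beta|\leq j-2$. Thus $\phi_Q:=f_0$ is in $C^{j-1}(G)$, and $\Phi(x,Q)=\mathsf T_x\phi_Q$.

With the hinge constraints, Lemma \ref{lem:rigid} applies to $P\mapsto\phi_{A+P}$. Hence
\[
\Phi(x,Q)-\Phi(x,Q')=L(Q-Q')
\]
for a linear map $L:\mathcal P_{i-1}\to\mathcal P_{j-1}$. By equivariance, $L$ commutes with each $\tau_{e_m}$. On polynomials of bounded degree, $\partial_m=-\log\tau_{e_m}$ is a polynomial in $\tau_{e_m}$. So $L$ commutes with all partial derivatives.

For type (c), let $\ell$ have a zero in $G$, and differentiate $L\ell^{i-1}=c\,\ell^{j-1}$ exactly $i$ times in the direction $\nabla\ell$. The left side becomes zero and $i\leq j-1$, so $c=0$. Therefore $L=0$ and $\Theta(\Phi)=0$.

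For type (b) we have $|\beta|=j-1$. Write $A-\tau_{e_m}A=\partial_mA+\partial_mP$ with $P\in\mathcal P_{i-1}$. Since $LP$ has degree at most $j-1$,
\[
\partial^\beta L(A-\tau_{e_m}A)=L(\partial^\alpha A)+\partial^\alpha LP=L(\partial^\alpha A),
\]
and this polynomial is constant. It follows that $\Theta(\Phi)=(1-2\theta)^{n-1}L(\sigma(\partial)A)=0$.

Lemma \ref{lem:finite} now gives a finite representation
\begin{equation}\label{eq:rep}
\Theta=\sum_at_a\lambda_a,\qquad\sum_a|t_a|c_a<\theta,
\end{equation}
where each $|\lambda_a|\leq c_a$ is a wire or hinge constraint. We do this for every pair. We keep the wires and hinges that occur, their endpoints, and the vertices $(x,A)$ and $(x,\tau_{e_m}A)$ for $x\in E_m$, $1\leq m\leq n$. Up to the action of $\Z^n$, these are finitely many. They are fixed from now on.

\emph{Step 3: embedding the finite system.}
Let $0<\varrho<\theta$ be small. To each retained vertex $v=(x,Q)$ assign a point $x_v$ with $|x_v-x|<\varrho$. Then draw the following segments. All choices are made periodically.
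\begin{itemize}
\item For each wire from $v$ to $v'$, draw $[x_v,x_{v'}]$.
\item For each $x\in E_m$, draw two \emph{anchors}. One joins $x-\theta e_m\in\partial K$ to the point of the vertex $(x,A)$. The other joins $x+\theta e_m\in\partial(K+e_m)$ to the point of the vertex $(x,\tau_{e_m}A)$.
\item For each hinge at $z$ from $v$ to $v'$, draw a \emph{zigzag} $x_v=y_0,y_1,\dots,y_M=x_{v'}$, where $M=\lceil\varrho^{-3/2}\rceil$ and $|y_s-z-3(-1)^s\varrho e_1|<\varrho$ for $0<s<M$. Its segments lie within distance $4\varrho$ of $z$ and have lengths between $\varrho$ and $8\varrho$.
\end{itemize}
For small $\varrho$, all segments have length less than $1/4$, and they lie in $G$ except for the feet of the anchors. Each segment has at most one fixed endpoint, and the feet are distinct. We choose the free points in general position. Since $n\geq3$, two distinct segments then meet at most in a common endpoint. Periodicity does not interfere, because intersecting segments are too short to have two different endpoints that are congruent modulo $\Z^n$. Let $\Gamma$ be the union of $\partial K+\Z^n$ and all the segments.

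\emph{Step 4: the function $u$.}
Near $K+\kappa$, put $u=\tau_\kappa A$. Near a wire or an anchor, put $u=Q$, where $Q$ is the polynomial of its vertices. For a hinge from $(z,Q)$ to $(z,Q+c\,\ell^{i-1})$, put
\[
u=Q+\frac{s-1+\chi_s}{M}\,c\,\ell^{i-1}\quad\text{near }[y_{s-1},y_s],\qquad
\chi_s(y)=\chi\Big(\frac{\langle y-y_{s-1},y_s-y_{s-1}\rangle}{|y_s-y_{s-1}|^2}\Big).
\]
Here $\chi$ is a fixed smooth function, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. These definitions agree near every point where two pieces meet. After shrinking the neighbourhoods and using a cutoff, they give a smooth periodic function $u$ on $\R^n$.

On the cubes, wires and anchors, $D^iu=D^iA$. On a zigzag, $|D^l\chi_s|\leq C\varrho^{-l}$ and $|D^{i-l}\ell^{i-1}|\leq C\varrho^{l-1}$ for $1\leq l\leq i$, while $D^i\ell^{i-1}=0$. Therefore
\begin{equation}\label{eq:release}
|D^iu-D^iA|\leq\frac C{M\varrho}\leq C\varrho^{1/2}\qquad\text{on }(K+\Z^n)\cup\Gamma,
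\end{equation}
with $C$ independent of $\varrho$.

\emph{Step 5: the integral identity survives.}
Fix a pair $(\sigma,j)$. For a smooth periodic $\phi$, put
\[
\|\phi\|_\Gamma=\max_{d\leq l\leq j}\ \sup_\Gamma\|D^l\phi\|,\qquad\Phi(v)=\mathsf T_{x_v}\phi\quad\text{at the retained vertices}.
\]
By \eqref{eq:taylor}, the left side of a wire constraint is at most $(|x-y|+2\varrho)^{j-|\beta|}\|\phi\|_\Gamma$. In a hinge constraint $j-1-|\beta|\geq1$. Summing \eqref{eq:taylor} along the zigzag bounds its left side by $32M\varrho^2\|\phi\|_\Gamma$, and $M\varrho^2\to0$ as $\varrho\to0$. Thus $|\lambda_a(\Phi)|\leq(c_a+o(1))\|\phi\|_\Gamma$ uniformly in $\phi$. For small $\varrho$, \eqref{eq:rep} gives
\[
|\Theta(\Phi)|\leq\theta\|\phi\|_\Gamma .
\]
On the other hand, for $\alpha=\beta+e_m$, periodicity gives
\[
\int_K\partial^\alpha\phi\,dx=\int_{F_m}\big(\partial^\beta\phi(x-\theta e_m)-\partial^\beta\phi(x+\theta e_m)\big)\,dx .
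\]
We make three replacements on the right. First, replace the integral by its Riemann sum over $E_m$. Next, move each point $x\mp\theta e_m$ along its anchor to the endpoint $x_v$. Finally, replace $\partial^\beta\phi(x_v)$ by $\partial^\beta\mathsf T_{x_v}\phi(x)$. Each replacement costs at most $C(n,j)\theta\|\phi\|_\Gamma$, and the result is $\Theta_\alpha(\Phi)$. Hence
\begin{equation}\label{eq:survive}
\Big|\int_K\sigma(\partial)\phi\,dx\Big|\leq C_1\theta\|\phi\|_\Gamma,
\end{equation}
where $C_1$ depends only on $n$, $j$ and $\sigma$. Fix $\varrho$ so that \eqref{eq:survive} holds for all pairs and the bound in \eqref{eq:release} is less than $\delta/4$.

\emph{Step 6: duality and rescaling.}
By \eqref{eq:survive} and the theorems of Hahn--Banach and Riesz, there are measures $\mu_\beta$ on $\Gamma/\Z^n$, for $d\leq|\beta|\leq j$, with
\[
\int_K\sigma(\partial)\phi\,dx=\sum_\beta\int\partial^\beta\phi\,d\mu_\beta,\qquad\sum_\beta\|\mu_\beta\|_{TV}\leq C_2\theta .
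\]
Put $\sigma_\beta=0$ for $|\beta|>d$, and let $\rho_\beta$ be the convolution of $\sigma_\beta1_K\,dx-\mu_\beta$ on the torus with a common, sufficiently narrow mollifier. These smooth periodic functions have the following properties:
\begin{itemize}
\item $\sum_\beta(-\partial)^\beta\rho_\beta=0$;
\item $\rho_\beta=\sigma_\beta$ on $(2\theta,1-2\theta)^n$, and $\sum_\beta\|\rho_\beta-\sigma_\beta\|_{L^1([0,1]^n)}\leq C_3\theta$;
\item $|D^iu-D^iA|<\delta/2$ on their supports.
\end{itemize}
The constants $C_2,C_3$ again depend only on $n$, $j$ and $\sigma$. For $0<t\leq1$ set
\[
R=\sum_\beta t^{|\beta|-d}\rho_\beta(x/t)\,\partial^\beta,\qquad W=t\big((2\theta,1-2\theta)^n+\Z^n\big),
\]
and replace $u$ by $t^iu(x/t)$. Property (1) holds for every $t$. The derivatives of the new $u$ of order less than $i$ are $O(t)$, so (3) holds for small $t$. For bounded periodic $f$, we have $\int f(x/t)\,d\gamma_n\to\int_{[0,1]^n}f$ as $t\to0$. So (2) and the bound on $\gamma_n(W)$ hold if $\theta$ was chosen small enough and $t$ is small.
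\end{proof}

\section{Proofs of the Structure Theorems}\label{app:proofs}

We use the superposition principle in $\R^{\mathbb N}$ of Ambrosio and Trevisan \cite[Theorem 7.1]{AT}. Let $(\rho_t)_{t\in[0,1]}$ be a weakly continuous family of probability measures on $\R^{\mathbb N}$. Let $b$ be a time-dependent Borel vector field with each component in $L^1(\rho_t\,dt)$. Assume that $\frac d{dt}\int u\,d\rho_t=\int\langle Du,b_t\rangle\,d\rho_t$ for all $C_b^\infty$ functions $u$ of finitely many coordinates. Then the $\rho_t$ are the time marginals of a probability measure on continuous curves that solve $\dot c_t=b_t(c_t)$ coordinatewise, in integral form.

\begin{proof}[Proof of Theorem \ref{th:first}]
Let $(g,v)\in L^q(\nu)\times L^q(\nu;Z)$ annihilate $\W^{1,p}_\nu$, that is,
\begin{equation}\label{eq:ann}
\int\big(gu+\langle Du,v\rangle\big)\,d\nu=0\qquad\text{for all }u\in\Cyl(X,\R).
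\end{equation}
We first associate a $q$-plan with $(g,v)$. Put
\[
m=1+|g|+|v|_\eta,\qquad\rho_t=(m+tg)\nu,\qquad b_t=-\frac v{m+tg}.
\]
Then $|b_t|_\eta\leq1$ and $\rho_t\leq2m\nu$. By \eqref{eq:ann}, the measures $\rho_t$ have constant mass and solve the continuity equation with field $b$. Embed $X$ in $\R^{\mathbb N}$ by a separating sequence in $X^*$, normalize, and apply the superposition principle. Almost every resulting curve starts in $X$ and lies in $X$ for a.e.\ $t$. It therefore coincides with $c_0+\int_0^tb_s(c_s)\,ds$, where the integral converges in $Z$. A continuous injection between Polish spaces is a Borel isomorphism onto its image, so we obtain a $q$-plan $\pi$ with marginals $\rho_t$. For $f,G\in L^p(\nu)$ and $\omega\in L^p(\nu;E)$, it satisfies
\begin{equation}\label{eq:plan}
\begin{gathered}
\int\big(f(c_1)-f(c_0)\big)\,d\pi=\int fg\,d\nu,\qquad
\iint\langle\omega(c_t),\dot c_t\rangle\,dt\,d\pi=-\int\langle\omega,v\rangle\,d\nu,\\
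\iint G(c_t)|\dot c_t|_\eta\,dt\,d\pi=\int G|v|_\eta\,d\nu .
\end{gathered}
\end{equation}

(i) For any $q$-plan $\pi$, the difference of the two sides of \eqref{eq:ftc} is a bounded linear map of $(f,\omega)$ into $L^1(\pi)$. It vanishes on cylindrical jets, hence on $\W^{1,p}_\nu$. Conversely, \eqref{eq:ftc} and \eqref{eq:plan} show that $(f,\omega)$ is annihilated by every solution of \eqref{eq:ann}. So $(f,\omega)\in\W^{1,p}_\nu$.

(ii) If $\omega$ exists, then $G$ is a weak upper gradient by (i). Conversely, let $G$ be a weak upper gradient. By \eqref{eq:plan}, $|\int fg\,d\nu|\leq\int G|v|_\eta\,d\nu$ for all solutions of \eqref{eq:ann}. So $v\mapsto-\int fg\,d\nu$ is well defined and extends to a functional of norm at most one on $L^1(G\nu;Z)$. This functional has the form $v\mapsto\int\langle\omega,v\rangle\,d\nu$ with $\|\omega\|_E\leq G$. Then $(f,\omega)$ is annihilated by every solution of \eqref{eq:ann}, so it lies in $\W^{1,p}_\nu$.

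Given $(f,\omega)\in\W^{1,p}_\nu$, the other admissible second entries form the set $\omega+\mathcal N_1$. Hence every weak upper gradient dominates $\operatorname{dist}(\omega(x),N_1(x))=\|\omega(x)|_{T_\nu(x)}\|$. By the countable selection in Lemma \ref{lem:fibres}, this function plus any $\epsilon>0$ is a weak upper gradient. Let $\epsilon\to0$.

(iii) For $u\in\Cyl(X,\R)$, the mean value theorem gives $\operatorname{lip}u\leq\|Du\|_E$. Hence $\mathsf{CE}_p(f)\leq\int\|\omega\|_E^p\,d\nu$ whenever $(f,\omega)\in\W^{1,p}_\nu$. Conversely, suppose that $\mathsf{CE}_p(f)<\infty$, and take an optimal sequence $f_s\to f$. Each $\operatorname{lip}f_s$ is a weak upper gradient of $f_s$. By (ii), there are $(f_s,\omega_s)\in\W^{1,p}_\nu$ with $\|\omega_s\|_E\leq\operatorname{lip}f_s$. A weak limit point $\omega$ in the reflexive space $L^p(\nu;E)$ satisfies $(f,\omega)\in\W^{1,p}_\nu$ and $\int\|\omega\|_E^p\,d\nu\leq\mathsf{CE}_p(f)$.
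\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ideal}]
If $I=(\xi_1,\dots,\xi_n)$, take $\nu=\gamma_n$. Otherwise, rotate the coordinates so that the linear part of $I$ is spanned by some of the $\xi_m$. Choose finitely many homogeneous generators $\sigma_a$ of $I$, of degrees $j_a$, with these $\xi_m$ as the generators of degree one.

Let $V_i$ be the space of homogeneous polynomials of degree $i$ annihilated by the degree-$i$ part of $I$. Then $\sigma_a(\partial)A=0$ for all $a$ and all $A\in V_i$. This is clear if $j_a>i$. If $j_a\leq i$, it holds because all derivatives of $\sigma_a(\partial)A$ of order $i-j_a$ vanish. Thus Proposition \ref{prop:sep} applies to $A$ and the pairs $(\sigma_a,j_a)$.

Let $(A_s)_{s\geq1}$ run through bases of all the $V_i$, $i\geq1$, with each element occurring infinitely often. Put $i_s=\deg A_s$. Choose $\delta_s>0$ with $\sum_{s\geq0}\delta_s<\epsilon/2$. Let $g$ be the density of $\gamma_n$. Take a ball $O_0$ with $\gamma_n(O_0)>1-\delta_0$, and $b\in C_c^\infty(\R^n)$ with $b=g$ on $O_0$. Put $\Lambda_a^0=\sigma_a(\partial)\circ b$.

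\emph{Step 1: iteration.}
We construct decreasing open sets $O_s$ and operators $\Lambda_a^s$ of order at most $j_a$, with coefficients in $C_c^\infty(\R^n)$, such that
\[
\int\Lambda_a^s\phi\,dx=0\quad\text{for all smooth }\phi,\qquad\Lambda_a^s=\Lambda_a^0\quad\text{on }O_s .
\]
Given stage $s-1$, choose $\psi_s,\zeta_s\in C_c^\infty(O_{s-1};[0,1])$. We require that $\zeta_s=1$ near $\supp\psi_s$, and that $\psi_s=1$ on an open set $O'$ with $\gamma_n(O_{s-1}\setminus O')<\delta_s/2$. Proposition \ref{prop:sep}, applied to $A_s$ with a small $\delta$, gives $u$, $W$ and operators $R_a$. Define
\[
\Lambda_a^s=\Lambda_a^{s-1}+\big(R_a-\sigma_a(\partial)\big)\circ(\zeta_sb),\qquad O_s=O'\cap W,\qquad u_s=\psi_su .
\]
The two required properties persist. Near $\supp\psi_s$ we have $\Lambda_a^s=R_a\circ b$. So, for small enough $\delta$, the Leibniz rule gives
\begin{equation}\label{eq:stage}
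|J^{i_s}u_s-(0,\dots,0,\psi_sA_s)|\leq\delta_s
\end{equation}
on $O_s$ and on every $\supp\Lambda_a^s$. (Outside $\supp\psi_s$, the left side is zero.) We may also arrange that
\[
\sum_a\int|\Lambda_a^s-\Lambda_a^{s-1}|\,dx<\delta_s,\qquad\gamma_n(O_{s-1}\setminus O_s)<\delta_s .
\]

\emph{Step 2: the measure.}
Let $\Lambda_a$ be the $L^1$ limit of $\Lambda_a^s$, and put $C_0=\bigcap_sO_s$. Let $S$ be the closed set on which \eqref{eq:stage} holds for every $s$. Then $C_0\subset S$. All modifications after stage $s$ take place in $O_s$, so $\Lambda_a=0$ a.e.\ outside $S$. Also $\Lambda_a=\Lambda_a^0$ a.e.\ on $C_0$. Define
\[
\nu=w\,dx,\qquad w=1_S\Big(g+\sum_a|\Lambda_a-\Lambda_a^0|\Big).
\]
Then $w=g$ a.e.\ on $C_0$, $\gamma_n(C_0)>1-\epsilon$, and $\|w-g\|_{L^1}<\epsilon$. Since $|\Lambda_a^0|\leq Cg$, we also have $|\Lambda_a|\leq Cw$. Now fix any $p\in[1,\infty)$.

\emph{Step 3: $I_\nu(x)\subset I$ on $C_0$.}
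We have $\psi_s\to1_{C_0}$ pointwise. Let $A$ be one of the chosen basis elements of $V_i$. Along the indices with $A_s=A$, \eqref{eq:stage} gives $J^iu_s\to(0,\dots,0,1_{C_0}A)$ in $L^p(\nu)$. Hence $V_i\subset N_i(x)$ for all $i$ and a.e.\ $x\in C_0$. Taking annihilators gives the inclusion.

\emph{Step 4: $I\subset I_\nu(x)$ on $C_0$.}
We have $\int\Lambda_a\phi\,dx=0$ for $\phi\in C_b^\infty(\R^n)$. Since $|\Lambda_a|\leq Cw$, this extends to $\int\Lambda_a\mathbf u\,dx=0$ for all $\mathbf u\in\W^{j_a,p}_\nu$. Take $\mathbf u=(0,\dots,0,1_FB)$, with $B\in\mathcal N_{j_a}$ and $F\subset C_0$ Borel. On $C_0$, the principal part of $\Lambda_a$ is $g\,\sigma_a(\partial)$. Thus
\[
\int_F\sigma_a(\partial)[B(x)]\,g(x)\,dx=0 .
\]
Since $F$ is arbitrary and $B$ can run through a countable dense set, $\sigma_a\in I_\nu(x)$ for a.e.\ $x\in C_0$. Lemma \ref{lem:ideal} now gives $I\subset I_\nu(x)$.
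\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closable}]
Choose coordinates $x_m\in X^*$ that form an orthonormal basis of the closure of $X^*$ in $L^2(\gamma)$. Let $(e_m)$ be the dual basis of $H$, and let $\partial_m$ be the derivative along $e_m$. We use the following standard facts \cite{Bogachev}. The coordinates are independent standard Gaussians and generate the Borel $\sigma$-field up to null sets. For each $n$, the remainder $x-\sum_{m\leq n}x_me_m$ is independent of $(x_1,\dots,x_n)$. We identify functions and sets on $\R^n$ with the corresponding cylindrical objects on $X$, and write $g_n$ for the density of $\gamma_n$.

A \emph{relation on $\R^n$} is an operator $\Lambda$ of order at most $k$, with coefficients in $C_c^\infty(\R^n)$, such that $\int\Lambda\phi\,d\gamma_n=0$ for all smooth $\phi$. By Fubini's theorem, $\int\Lambda\phi\,d\gamma=0$ for all $\phi\in\Cyl(X,\R)$. Put $\|\Lambda\|=\int|\Lambda|\,d\gamma$. Multiplying by a cutoff in the additional variables turns $\Lambda$ into an arbitrarily close relation on $\R^{n'}$, for any $n'>n$.

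\emph{Step 1: perturbing finitely many relations.}
Let $n\geq3$, let $A$ be homogeneous of degree $i$ with $1\leq i<k$, and let $\delta>0$. Consider finitely many relations supported in an open set $U\subset\R^n$. We claim that there is $u\in C_b^\infty(\R^n)$ such that the open set
\[
V=\{|J^iu-(0,\dots,0,A)|<\delta\}
\]
has measure $\gamma_n(V)>1-\delta$, and each given relation is within $\delta$ of a relation supported in $U\cap V$.

To see this, write $g_n\Lambda=\sum_{|\alpha|\leq k}\partial^\alpha\circ b_\alpha$ with $b_\alpha\in C_c^\infty(U)$. Since $\Lambda$ is a relation, $b_0=0$. Apply Proposition \ref{prop:sep} to the pairs $(\xi^\alpha,k)$, $1\leq|\alpha|\leq k$, which are of type (c). With a sufficiently small tolerance, the relations $g_n^{-1}\sum_\alpha R_\alpha\circ b_\alpha$ prove the claim.

\emph{Step 2: iteration.}
Let $\Psi$ be the countable set of sines and cosines of finite rational combinations of the coordinates. Let $(\psi_s,\alpha_s)_{s\geq1}$ run through all pairs with $\psi\in\Psi$ and $1\leq|\alpha|\leq k$. Let $(A_s)_{s\geq1}$ run through all monomials in the coordinates of degrees $1,\dots,k-1$. In both lists, each item occurs infinitely often. Choose nondecreasing integers $3\leq n_s\leq\dim X$ such that $\psi_s$, $\alpha_s$ and $A_s$ involve only the first $n_s$ coordinates. Put $\delta_s=\epsilon4^{-s}/10$ and $U_0=X$.

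At stage $s$, choose $\chi_s\in C_c^\infty(\R^{n_s};[0,1])$, supported in $U_{s-1}$, with $\gamma(U_{s-1}\setminus\{\chi_s=1\})<\delta_s$. Introduce the new relation
\begin{equation}\label{eq:new}
\Lambda^s=g_{n_s}^{-1}\,\partial^{\alpha_s}\circ(g_{n_s}\psi_s\chi_s)=\psi_s\chi_s\,\partial^{\alpha_s}+\text{terms of lower order}.
\end{equation}
Pass the current versions of the earlier relations to $\R^{n_s}$, changing each by less than $\delta_s$. Then apply Step 1 to these $s$ relations, with $U_{s-1}$, $A_s$ and $\delta_s$. This gives a function $u_s$, a set $V_s$, and new versions of the relations, all supported in $U_s=U_{s-1}\cap V_s$.

Let $C=\bigcap_sU_s$, so that $\gamma(X\setminus C)\leq\sum_s\delta_s$. The successive versions of $\Lambda^s$ converge in $\|\cdot\|$ to an operator $\bar\Lambda^s$, possibly with countably many coefficients. It vanishes a.e.\ outside $C$ and satisfies $\|\bar\Lambda^s-\Lambda^s\|\leq3\delta_s$. Moreover, $\int\bar\Lambda^s\phi\,d\gamma=0$ for $\phi\in\Cyl(X,\R)$, because the functions $\partial^\alpha\phi$, $|\alpha|\leq k$, are uniformly bounded. Define
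\[
\nu=w\gamma,\qquad w=1_C\Big(1+\sum_{s\geq1}2^s|\bar\Lambda^s-\Lambda^s|\Big).
\]
Then $\|w-1\|_{L^1(\gamma)}\leq\sum_s(1+3\cdot2^s)\delta_s<\epsilon$. Now fix any $p\in[1,\infty)$.

\emph{Step 3: proof of (i) and (iii).}
Let $A$ be a monomial of degree $i$, $1\leq i<k$. Along the indices with $A_s=A$,
\begin{equation}\label{eq:uniform}
J^iu_s\to(0,\dots,0,A)\qquad\text{uniformly on }C .
\end{equation}
The monomials span a dense subspace of $\mathcal S^i$, so Lemma \ref{lem:fibres} gives $\mathcal N_i=L^p(\nu;\mathcal S^i)$. Part (i) follows by induction from $\W^{0,p}_\nu=L^p(\nu)$. One approximates the entries of order less than $i$ by some $J^{i-1}u$, and then corrects the last entry of $J^iu$ by an element of $\mathcal N_i$.

In particular, $(f,0)\in\W^{1,p}_\nu$ for every $f\in L^p(\nu)$. Since $\operatorname{lip}u\leq\|Du\|_E$ for cylindrical $u$, this gives $\mathsf{CE}_p(f)=0$.

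Finally, let $c$ be a rectifiable curve of $X$ contained in $C$, and apply \eqref{eq:uniform} to $A=x_m$. The difference $Du_s-x_m$ lies in the span of the first $n_s$ coordinates. On this span the norm of $X^*$ is bounded by a constant multiple of the norm of $\mathcal S^1$. This constant is known before stage $s$, and Step 1 may be applied there with any tolerance smaller than $\delta_s$. We choose that tolerance so that $\|Du_s-x_m\|_{X^*}\leq\delta_s$ on $V_s$ whenever $A_s=x_m$. Integrating along any subarc of $c$, with endpoints $a$ and $b$, then gives
\[
x_m(b)-x_m(a)=\lim_s\big(u_s(b)-u_s(a)\big)=0 .
\]
The coordinates can be taken to separate the points of $X$: apply the Gram--Schmidt process to a sequence in $X^*$ that is both separating and total in $E$, and recall that $\gamma$ has full support. Hence $c$ is constant.

\emph{Step 4: proof of (ii).}
Since $\Lambda^s$ has bounded coefficients, $|\bar\Lambda^s|\leq C_sw$ for some constant $C_s$. Hence $\int\bar\Lambda^s\mathbf u\,d\gamma=0$ for all $\mathbf u\in\W^{k,p}_\nu$. By the definition of $w$,
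\begin{equation}\label{eq:small}
\Big|\int_C\Lambda^s\mathbf u\,d\gamma\Big|=\Big|\int_C(\Lambda^s-\bar\Lambda^s)\mathbf u\,d\gamma\Big|\leq2^{-s}\int\sup_\alpha|u_\alpha|\,d\nu\longrightarrow0 .
\end{equation}
Suppose that all entries of $\mathbf u$ of order less than $l$ vanish, where $1\leq l\leq k$. Fix $\alpha$ with $|\alpha|=l$ and $\psi\in\Psi$. Along the indices with $(\psi_s,\alpha_s)=(\psi,\alpha)$, \eqref{eq:new} and \eqref{eq:small} give $\int_C\psi\chi_su_\alpha\,d\gamma\to0$. On $C$ we have $w\geq1$, so $u_\alpha$ is $\gamma$-integrable there, and $\chi_s\to1$ in measure. Therefore
\[
\int_C\psi\,u_\alpha\,d\gamma=0\qquad\text{for all }\psi\in\Psi .
\]
By uniqueness of Fourier transforms, $1_Cu_\alpha$ has zero conditional expectation given any finite set of coordinates. So $u_\alpha=0$ $\nu$-a.e. Induction on $l$ proves closability at order $k$.

For higher orders, assume closability at order $k'\geq k$, and let $J^{k'+1}\phi_s\to\mathbf u$ with $u_0=0$. The entries of $\mathbf u$ of order at most $k'$ vanish. Closability at order $k'$, applied to each sequence $\partial_m\phi_s$, shows that the last entry vanishes as well.
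\end{proof}

\end{document}
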